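# The Limits of Eigenvalue Gaps for Partitioning into Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\lambda_k$ be the $k$-th smallest eigenvalue of the normalized Laplacian of an $n$-vertex graph, and let $\rho(k)$ be its order $k$ conductance constant. Oveis Gharan and Trevisan showed that if $\rho(k+1)>(1+\epsilon)\rho(k)$, then the graph splits into $k$ sets of outside conductance $O_k(\rho(k))$ and inside conductance $\Omega_k(\epsilon\rho(k+1))$. They asked whether a constant ratio between $\lambda_{k+1}$ and $\lambda_k$ also gives such a partitioning.

We show that it does not, for any $k\ge2$ and any constant. There are graphs of maximum degree 4 with $\lambda_{k+1}\ge n^{1/6}\lambda_k$ in which, among any two disjoint sets of outside conductance $O(\rho(k))$, one has inside conductance $O(\rho(k+1)/\log n)$.

For fixed $k$, our construction is optimal in two senses. First, a loss of $O_k(\log n)$ can be achieved with no gap at all. Second, when $\lambda_{k+1}\ge Ck^6\lambda_k>0$, the worst-case loss is $\Theta_k(1+\lambda_k/\lambda_{k+1}^{3/2})$. Thus the threshold for a bounded loss is $\lambda_{k+1}\approx\lambda_k^{2/3}$. We also show, using weighted graphs, that the linear dependence on $\epsilon$ above is necessary.

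## 1 Introduction

A common way to choose the number of clusters in a data set is to look for a jump in the spectrum of its similarity graph. If $\lambda_{k+1}$ is much larger than $\lambda_k$, one expects $k$ clusters. In this paper we study how good those clusters must be, compared with the sparse cuts of the graph.

Let $G=(V,E,w)$ be an undirected graph with $n$ vertices and positive weighted degrees $w(v)$. For a nonempty $S\subseteq V$, write
$$\mathrm{vol}(S)=\sum_{v\in S}w(v),\qquad \partial S=w(S,V-S),\qquad \phi(S)=\frac{\partial S}{\mathrm{vol}(S)}.$$
The conductance $\phi(G)$ is the minimum of $\phi(S)$ over sets with at most half of the volume. We call $\phi(S)$ the *outside conductance* of $S$, and the conductance $\phi(G[S])$ of the induced subgraph its *inside conductance*. Let
$$\rho(k)=\min_{\text{disjoint }A_1,\dots,A_k}\ \max_i\phi(A_i).$$

**Definition 1.1.** Following [OT14], disjoint sets form a $(\phi_{\rm in},\phi_{\rm out})$*-clustering* if each has inside conductance at least $\phi_{\rm in}$ and outside conductance at most $\phi_{\rm out}$. The *loss* $M_k(G)$ is the least $M\ge1$ such that some $k$-partitioning of $V$ is a $(\rho(k+1)/M,\ M\rho(k))$-clustering.

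Improving a theorem of Tanaka [Tan12], Oveis Gharan and Trevisan bounded the loss under any gap in the sequence $\rho$.

**Theorem 1.2 ([OT14]).** *If $\rho(k+1)>(1+\epsilon)\rho(k)$ with $0<\epsilon<1$, then some $k$-partitioning is an $(\epsilon\rho(k+1)/(14k),\ k\rho(k))$-clustering.*

Eigenvalues are easy to compute, while $\rho(k)$ is not. The closing question of [OT14] is whether a constant gap between $\lambda_k$ and $\lambda_{k+1}$ can replace the hypothesis. In our notation: does a sufficiently large ratio $\lambda_{k+1}/\lambda_k$ imply $M_k(G)\le\mathrm{poly}(k)$?

### 1.1 Related Works

Lee, Oveis Gharan and Trevisan [LOT12] proved that $\lambda_k/2\le\rho(k)\le O(k^2)\sqrt{\lambda_k}$. Li [Li26] recently improved the upper bound to $O(\sqrt{\lambda_k\log k})$. Kwok et al. [KLLOT13] proved that $\rho(k)\le O(k^7)\lambda_k/\sqrt{\lambda_{k+1}}$. Combined with Theorem 1.2, their inequality bounds the loss whenever $\lambda_{k+1}\ge\mathrm{poly}(k)\,\lambda_k^{2/3}$. Sun, Zhang and Zhou [SZZ26] gave a nearly linear time version of Theorem 1.2, given $k$ sparse sets as input. It also assumes a gap in $\rho$.

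On the negative side, [OT14] shows that the factors of $k$ in Theorem 1.2 are needed, and uses a star to show that some gap is needed. The star has $\rho(k)=1$, so it does not address sets of small conductance or the rate in $\epsilon$.

Hypercubes and related graphs are known to force a logarithmic loss in expander decompositions [MS15, AALO18]. We borrow this obstruction. A hypercube alone is not a counterexample, since for fixed $k$ its $\rho(k+1)$ is as small as the inside conductance of its large subcubes.

### 1.2 Our Contributions

**Eigenvalue Gaps.** Our main result is the following family of graphs.

**Theorem 1.3 (Lower Bound Theorem).** *There is a universal constant $c>0$ with the following property. Let $k\ge2$ and $1\le r\le d\le L$ be integers, with $d\ge2$ and $L$ even. Then there is a connected simple graph of maximum degree 4, with $n=\Theta(k8^dL^2)$, such that:*

1. *$\lambda_k\le r/L^3$ and $\lambda_{k+1}=\Theta(1/L^2)$.*
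2. *$cr/L^2\le\rho(2)\le\rho(k+1)\le r/L^2$.*
3. *If two disjoint sets both have outside conductance at most $cd/L^2$, then one of them has inside conductance at most $18/L^2$.*

It answers the question negatively, even if we ask for only two clusters and let them cover only part of the graph.

**Corollary 1.4.** *Fix $k\ge2$ and $M\ge1$.*

1. *There are graphs of maximum degree 4 with $\lambda_{k+1}/\lambda_k\to\infty$ and $\lambda_k/\lambda_{k+1}^{3/2}=O(M)$ in which no two disjoint sets form a $(\rho(k+1)/M,\ M\rho(k))$-clustering.*
2. *There are arbitrarily large graphs of maximum degree 4 with $\lambda_{k+1}\ge n^{1/6}\lambda_k$ in which, among any two disjoint sets of outside conductance at most $M\rho(k)$, one has inside conductance $O(M\rho(k+1)/\log n)$.*

*Proof.* Take $d=\lceil Mr/c\rceil$, so that $M\rho(k)\le cd/L^2$. Among two disjoint sets of outside conductance at most $M\rho(k)$, one then has inside conductance at most $\frac{18}{cr}\rho(k+1)$. Moreover, $\lambda_{k+1}/\lambda_k=\Omega(L/r)$ and $\lambda_k/\lambda_{k+1}^{3/2}=O(r)$.

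For part 1, fix $r=\lfloor18M/c\rfloor+1$ and let $L\to\infty$. For part 2, take $L=2^d$ and let $r\to\infty$. Then $n=\Theta(k32^d)$, so eventually $\log n=O(Mr)$ and the ratio $\Omega(2^d/d)$ exceeds $n^{1/6}$. ∎

In particular, if $\alpha>2/3$, no hypothesis of the form $\lambda_{k+1}\ge C_k\lambda_k^{\alpha}$ bounds the loss by a function of $k$.

**Conductance Gaps.** A simpler weighted example shows that the factor $\epsilon$ in Theorem 1.2 is needed, even if the outside conductance may be as large as $1/2$.

**Theorem 1.5.** *For every $k\ge2$ and $\epsilon,\delta\in(0,1)$, there is a weighted graph with $(1+\epsilon)\rho(k)<\rho(k+1)\le\delta$ in which, among any two disjoint sets of outside conductance at most $1/2$, one has inside conductance at most $4\epsilon\rho(k+1)$.*

### 1.3 Tightness of the Lower Bound

Both parts of Corollary 1.4 are optimal for fixed $k$. First, the conclusion of Theorem 1.2 holds with $\epsilon\approx1/\log n$ even when there is no gap.

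**Theorem 1.6 (Gap-Free Theorem).** *If $2\le k<n$ and $\rho(k+1)>0$, then some $k$-partitioning is a*
$$\Big(\frac{\rho(k+1)}{36k\log_2n},\ 2k\rho(k)\Big)\text{-clustering}.$$

So, in the worst case, an eigenvalue ratio of $n^{1/6}$ gives no better guarantee of this form than no gap at all. Second, we determine what a large ratio does guarantee.

**Theorem 1.7 (Spectral Theorem).** *There is a universal constant $C$ such that if $k\ge2$ and $\lambda_{k+1}\ge Ck^6\lambda_k>0$, then some $k$-partitioning is an*
$$\Big(\Omega\big(\lambda_{k+1}/k\big),\ O\big(k^7\lambda_k/\sqrt{\lambda_{k+1}}\big)\Big)\text{-clustering}.$$
*Under the same hypothesis, $M_k(G)=O(k+k^7\lambda_k/\lambda_{k+1}^{3/2})$.*

The bound on $M_k(G)$ matches part 1 of Corollary 1.4. Each of the two conductance bounds is also optimal up to a function of $k$, by Theorem 1.3 with $d=L$. In those graphs $\rho(2)=\Omega(\lambda_k/\sqrt{\lambda_{k+1}})$, and the inside conductance stays $O(\lambda_{k+1})$ even if the outside conductance may grow to a small multiple of $\sqrt{\lambda_{k+1}}$.

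### 1.4 Notations

Implicit constants are universal unless they carry a subscript. For $f:V\to\mathbb R$, let
$$\|f\|^2=\sum_vw(v)f(v)^2,\qquad \mathcal E(f)=\sum_{uv\in E}w(u,v)(f(u)-f(v))^2,\qquad \mathcal R(f)=\frac{\mathcal E(f)}{\|f\|^2}.$$
We prove Theorems 1.6 and 1.7 for the smaller, degree-preserving quantity
$$\psi(P)=\min_{\emptyset\ne S\subsetneq P}\frac{w(S,P-S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(P-S)\}}\le\phi(G[P]).$$
All our results therefore hold for both versions of inside conductance.

Both versions are $0$ for a disconnected set. We take them to be $1$ for a single vertex, which has no cuts. This convention plays no role when the graph has no loops and the outside conductance is below $1$.

### 1.5 Overview of the Proof

Start with a hypercube, and attach each of its vertices to a common hub with total weight $r$. This multiplies the conductance of the graph by about $r$. At most one cluster can own the hub, and every other cluster still has the sparse coordinate cuts of the cube. This proves Theorem 1.5.

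To create an eigenvalue gap, we replace the attachments by paths of length about $L$. A path costs as much to cut as an edge, but a function can cross it with about $1/L$ of the energy. So $\lambda_k$ drops by a factor $L$ while $\rho$ keeps its order. The paths have their own eigenvalues of order $1/L^2$, and this is the source of the exponent $2/3$.

To bound the degrees, we replace the cube vertices and the hub by expanders. A cluster could now borrow a small part of the hub as a shortcut. We prevent this by placing the ends of the paths far apart in the hub.

For Theorem 1.6, we choose minimal sets below a conductance threshold that depends on their size. For Theorem 1.7, we lower the edge weights so that the eigenvalue gap becomes a gap in $\rho$.

### 1.6 Background

**Theorem 1.8 ([LOT12]).** *There is a universal constant $c_0$ such that, for every $k\le n$, there are $k$ disjointly supported nonzero functions with $\mathcal R(f_i)\le c_0k^6\lambda_k$.*

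**Proposition 1.9 ([KLLOT13, Lemma 2.3 and its proof]).** *If $f_1,\dots,f_j$ are nonzero and disjointly supported, then every nonzero $f$ in their span has $\mathcal R(f)\le2\max_i\mathcal R(f_i)$. In particular, $\lambda_j\le2\max_i\mathcal R(f_i)$.*

**Fact 1.10.** *Let $F$ be a connected graph with at least two vertices, and let $f:V(F)\to\mathbb R^d$. There is a point $p$, each of whose coordinates is a value of the corresponding coordinate of $f$, such that*
$$\phi(F)\sum_vw_F(v)\|f(v)-p\|_1\le\sum_{uv\in E(F)}w(u,v)\|f(u)-f(v)\|_1 .$$

*Proof.* Let $p_j$ be a degree-weighted median of $f_j$. The sets $\{f_j>t\}$ for $t\ge p_j$, and $\{f_j<t\}$ for $t\le p_j$, have at most half of the volume. Apply the definition of $\phi(F)$ to them, integrate over $t$, and sum over $j$. ∎

We also use cubic expanders. There is a constant $\sigma\in(0,1]$ such that, for every even $m\ge4$, some simple cubic graph $X_m$ on $m$ vertices satisfies $\partial S\ge\sigma\min\{|S|,m-|S|\}$ for all $S$. For large $m$ this is in [Bol88], and for the remaining $m$ any connected cubic graph will do. By Cheeger's inequality, every function $g$ on $X_m$ with mean $\bar g$ satisfies
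$$\sum_v(g(v)-\bar g)^2=O(\mathcal E(g)).\tag{1}$$

## 2 Proof of the Lower Bounds

Let $Q$ be the disjoint union of $k-1$ copies of the $d$-dimensional hypercube. When we use $x\in Q$ as a vector, we mean its label in $\{0,1\}^d$. For $U\subseteq Q$, let $e(U)$ and $\partial_QU$ count the edges of $Q$ inside $U$ and leaving $U$.

We use two standard properties of the cube. If $U$ contains at most half of each cube, then $\partial_QU\ge|U|$. If $g$ sums to zero on each cube, then $2\sum_xg(x)^2\le\sum_{xy\in E(Q)}(g(x)-g(y))^2$.

### 2.1 The weighted example

*Proof of Theorem 1.5.* Let $r=\lceil1/\epsilon\rceil-1$, so that $1\le r<1/\epsilon\le r+1$. Join a new vertex $o$ to each vertex of $Q$ by an edge of weight $r$. Join $o$ to one more vertex $o'$ by an edge so heavy that $\phi(\{o,o'\})\le r/(d+r)$. For $U\subseteq Q$ we have
$$\phi(U)=\frac{r+\partial_QU/|U|}{d+r}.$$
The cubes and $\{o,o'\}$ show that $\rho(k)\le r/(d+r)$. Halving one cube shows that $\rho(k+1)\le(r+1)/(d+r)$.

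Among any $k+1$ disjoint sets, one misses $o$ and contains at most half of each cube. Its conductance is at least $(r+1)/(d+r)$, since $o'$, if present, adds equally to its boundary and its volume. Hence $\rho(k+1)=(r+1)/(d+r)>(1+\epsilon)\rho(k)$. This is at most $\delta$ for large $d$.

Now suppose that $o\notin S$, that $\phi(S)\le1/2$, and that $G[S]$ is connected. Then $S$ lies in one cube and $e(S)\ge(d+r)|S|/4$. Apply Fact 1.10 to $G[S]$ with $f(x)=x$, obtaining $p\in\{0,1\}^d$.

Let $a(x)$ count the neighbors of $x$ in $S$ that are closer to $p$. Then $\sum_{x\in S}a(x)=e(S)$. Also, $a(x)$ is at most both $\|x-p\|_1$ and the degree of $x$ in $G[S]$. By Cauchy–Schwarz,
$$\phi(G[S])\le\frac{e(S)}{\sum_xa(x)^2}\le\frac{|S|}{e(S)}\le\frac4{d+r}\le4\epsilon\rho(k+1).$$
One of any two disjoint sets misses $o$, so we are done. ∎

### 2.2 The construction

We turn to Theorem 1.3. Put $s=L^2$ and $m=(k-1)s8^{d+1}$. The graph $G$ consists of the following pieces.

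- A *cloud* $C_x$, which is a copy of $X_s$, for each $x\in Q$.
- One *cube edge* between $C_x$ and $C_y$ for each edge $xy$ of $Q$.
- A *hub* $H$, which is a copy of $X_m$.
- For each $x\in Q$, $r$ *links*. A link is a path with $L$ new interior vertices, from a vertex of $C_x$ to a vertex of $H$ called its *anchor*.

We choose all cube edges and links to be pairwise vertex-disjoint, which is possible since $d+r\le s$. We choose the anchors at pairwise distance more than $2d$ in $H$. A greedy choice works, because a ball of radius $2d$ has at most $3\cdot4^d$ vertices and $(k-1)r2^d\cdot3\cdot4^d<m$.

The *cell* $V_x$ consists of $C_x$ and the interior vertices of its links. Since $rL\le s$, we have $|V_x|\le2s$. A *block* is the union of the cells of one cube. The graph is simple and connected, has maximum degree 4, and has $\Theta(k8^ds)$ vertices.

**Lemma 2.1.** *$\lambda_k\le r/L^3$ and $\lambda_{k+1}=\Theta(1/s)$.*

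*Proof.* Consider the functions that equal some $t_0$ on $H$, equal some $t_i$ on the clouds of block $i$, and are linear along the links. They form a space of dimension $k$. Each of them satisfies
$$\mathcal E(g)=\frac{r2^d}{L+1}\sum_{i=1}^{k-1}(t_i-t_0)^2,\qquad \|g\|^2\ge3s2^d\sum_{i=1}^{k-1}(t_i^2+t_0^2).$$
This gives $\lambda_k\le r/L^3$.

There are at least $k+1$ links. On each of them, the distance to the nearer end is a function of Rayleigh quotient $O(1/L^2)$. Proposition 1.9 gives $\lambda_{k+1}=O(1/s)$.

For the lower bound, let $g$ sum to zero on $H$ and on the union of the clouds of each block. These are $k$ linear conditions, so it suffices to show that $\sum_vg(v)^2=O(s\mathcal E)$, where $\mathcal E=\mathcal E(g)$. Let $\bar g_x$ be the mean of $g$ on $C_x$. By (1),
$$\sum_{v\in H}g(v)^2+\sum_x\sum_{v\in C_x}(g(v)-\bar g_x)^2=O(\mathcal E).\tag{2}$$
If $uv$ is the cube edge from $C_x$ to $C_y$, then
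$$(\bar g_x-\bar g_y)^2\le3\big[(\bar g_x-g(u))^2+(g(u)-g(v))^2+(g(v)-\bar g_y)^2\big].$$
The cube edges form a matching, so these terms sum to $O(\mathcal E)$. Hence $\sum_x\bar g_x^2=O(\mathcal E)$, and the clouds contribute $O(s\mathcal E)$.

An interior vertex $v$ of a link with anchor $a$ satisfies $g(v)^2\le2g(a)^2+2L\mathcal E_{\rm link}$, where $\mathcal E_{\rm link}$ is the energy on that link. By (2), all such vertices together contribute $O(L\mathcal E+L^2\mathcal E)=O(s\mathcal E)$. ∎

### 2.3 Sets that do not own the hub

Fix a nonempty set $S$ with $|S\cap H|\le m/2$. One of any two disjoint sets has this property. We round $S$ to a union of cells by letting
$$U=\{x\in Q:|S\cap C_x|>s/2\},\qquad S^*=\bigcup_{x\in U}V_x.$$
Let $D$ be the set of hub and cloud vertices in $S\triangle S^*$. The expansion of the hub and the clouds gives $|D|\le\partial S/\sigma$. Put
$$q=\partial S+|D|\le2\,\partial S/\sigma .$$

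**Lemma 2.2.** *$\partial_QU\le q$, $\ r|U|\le q$, and $|S|\le2s|U|+2Lq$.*

*Proof.* Mark a cube edge or link if it contains an edge leaving $S$ or has an endpoint in $D$. By disjointness, at most $q$ of them are marked. An unmarked one lies entirely inside or entirely outside $S$, and $S$ agrees with $S^*$ at both of its ends.

So every cube edge leaving $S^*$ is marked, and so is every link of a cell in $U$. This gives the first two bounds. Any other link that meets $S$ is also marked, since both of its ends lie outside $S^*$. Therefore $|S-S^*|\le|D|+Lq\le2Lq$. ∎

Since $L\le s/r$, the lemma gives $|S|\le4(s/r)q$. Thus $\phi(S)\ge\sigma r/(32s)$. With $c=\sigma/64$, we obtain $\rho(2)\ge cr/s$.

In the other direction, take the hub and the blocks, and halve one block along a coordinate. This gives $k+1$ disjoint sets of conductance at most $(r+1)/(3s)\le r/s$. Part 2 of Theorem 1.3 follows. The next lemma proves part 3.

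**Lemma 2.3.** *If $\phi(S)\le cd/s$, then $\phi(G[S])\le18/s$.*

*Proof.* The hypothesis and $\mathrm{vol}(S)\le4|S|$ give $q\le d|S|/(8s)$. As $dL\le s$, Lemma 2.2 yields $|S|\le2s|U|+|S|/4$. So $U\neq\emptyset$, and
$$q\le\frac{d|U|}3,\qquad e(U)=\frac{d|U|-\partial_QU}2\ge\frac{d|U|}3.\tag{3}$$
We may assume that $G[S]$ is connected.

Define $f:V\to[0,1]^d$ as follows. On $V_x$, let $f=x$. If $v\in H$ is at distance $t\le d$ in $H$ from the anchor of a link of $x$, let $f(v)=(1-t/d)x$. On the rest of $H$, let $f=0$. This is well defined because the anchors are far apart. Cube edges and hub edges have $\ell_1$-length at most $1$ under $f$, and all other edges have length $0$.

At most $d|U|$ cube edges touch a cloud of $U$. Every other cube edge inside $S$, and every hub edge inside $S$, has both ends in $D$. By (3), the total length of the edges of $G[S]$ is at most
$$d|U|+\tfrac32|D|\le\tfrac32d|U|.\tag{4}$$

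Let $p\in[0,1]^d$ be given by Fact 1.10 for $G[S]$, and let $\hat p$ be a nearest point of $\{0,1\}^d$. Then $\|x-p\|_1\ge\frac12\|x-\hat p\|_1$ for every $x\in Q$. Charge each edge of $Q$ inside $U$ to its endpoint farther from $\hat p$. A vertex $x$ is charged at most $\|x-\hat p\|_1$ times. Consequently,
$$\sum_{v\in S}\|f(v)-p\|_1\ge\frac s4\sum_{x\in U}\|x-\hat p\|_1\ge\frac s4\,e(U)\ge\frac{sd|U|}{12}.\tag{5}$$
All degrees in $G[S]$ are at least $1$. So Fact 1.10, (4) and (5) give $\phi(G[S])\le18/s$. ∎

Theorem 1.3 is now proved.

## 3 Proof of the Gap-Free Theorem

In this section we allow loops, which add to degrees but not to cuts. We follow the plan of [OT14]: first find $k$ backbones, then distribute the remaining vertices.

Call a nonempty set $B$ an $(\alpha,\beta)$*-backbone* if every $S\subseteq B$ satisfies
$$w(S,B-S)\ge\alpha\min\{\mathrm{vol}(S),\mathrm{vol}(B-S)\},\tag{6}$$
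$$w(S,V-B)\le w(S,B-S)+\beta\,\mathrm{vol}(S).\tag{7}$$
Taking $S=B$ in (7) gives $\phi(B)\le\beta$. A condition like (7) also appears in [SZZ26]. The next lemma is the merging step of [OT14], stated without reference to a gap.

**Lemma 3.1.** *Let $B_1,\dots,B_k$ be disjoint $(\alpha,\beta)$-backbones. Suppose that every nonempty set disjoint from all of them has conductance at least $\gamma$, where $0<\alpha\le\gamma$ and $\beta\le4\gamma$. Then there is a $k$-partitioning with $\phi(P_i)\le k\beta$ in which every cut of each $P_i$ has weight at least $\alpha/(6k)$ times the volume of its smaller side.*

*Proof.* Among partitionings with $B_i\subseteq P_i$, take one that minimizes the weight between the parts. For $Y\subseteq P_i-B_i$, moving $Y$ to $P_j$ cannot help. So $w(Y,P_j)\le w(Y,P_i-Y)$ for all $j\ne i$, and
$$w(Y,P_i-Y)\ge\partial Y/k\ge\gamma\,\mathrm{vol}(Y)/k.$$
With $Y=P_i-B_i$, we also get $\partial P_i\le\partial B_i+(k-1)w(Y,B_i)\le k\,\partial B_i$.

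Consider a cut $(S,P_i-S)$ of weight $\xi$. Name its sides so that $S_B=S\cap B_i$ has at most half of the volume of $B_i$, and let $Y=S-B_i$. By (6), $\mathrm{vol}(S_B)\le\xi/\alpha$. By (7),
$$\frac{\gamma}{k}\mathrm{vol}(Y)\le w(Y,P_i-S)+w(S_B,B_i-S_B)+\beta\,\mathrm{vol}(S_B)\le\xi\Big(1+\frac\beta\alpha\Big).$$
Hence $\mathrm{vol}(Y)\le5k\xi/\alpha$, and $\mathrm{vol}(S)\le6k\xi/\alpha$. ∎

Backbones come from minimal sets. Let $\tau$ be a nonincreasing function, and let $B$ be an inclusion-minimal nonempty set with $\phi(B)\le\tau(|B|)$. For every nonempty $S\subseteq B$, minimality gives $\partial(B-S)\ge\tau(|B|)\,\mathrm{vol}(B-S)$. Therefore
$$w(S,V-B)-w(S,B-S)=\partial B-\partial(B-S)\le\tau(|B|)\,\mathrm{vol}(S).\tag{8}$$
A constant $\tau$ recovers Theorem 1.2, in the form that we need later.

**Lemma 3.2.** *If $\rho(k+1)>\rho(k)$, then some $k$-partitioning has $\phi(P_i)\le k\rho(k)$ and $\psi(P_i)\ge(\rho(k+1)-\rho(k))/(12k)$.*

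*Proof.* Take $\tau\equiv\rho(k)$, and choose minimal sets $B_i$ inside $k$ sets that attain $\rho(k)$. By (8), condition (7) holds with $\beta=\rho(k)$.

For any cut of $B_i$, its two sides and the other $B_j$ are $k+1$ disjoint sets. So one side $S$ satisfies
$$\rho(k+1)\,\mathrm{vol}(S)\le\partial S\le2w(S,B_i-S)+\rho(k)\,\mathrm{vol}(S).$$
This gives (6) with $\alpha=(\rho(k+1)-\rho(k))/2$. Any set disjoint from all the $B_i$ has conductance at least $\gamma=\rho(k+1)$. Apply Lemma 3.1. ∎

Without a gap, we let the threshold depend on the size of the set, in the spirit of the sublinear expanders of Komlós and Szemerédi [KS94].

**Lemma 3.3.** *Every set $A$ with $\phi(A)\le\theta$ contains a $(\theta/(2\log_2n),\ 2\theta)$-backbone.*

*Proof.* Let $\tau(j)=\theta(2-\log_2j/\log_2n)\in[\theta,2\theta]$, and take a minimal $B\subseteq A$. Condition (7) follows from (8). For a cut $(S,T)$ of $B$,
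$$2w(S,T)=\partial S+\partial T-\partial B\ge\big(\tau(|S|)-\tau(|B|)\big)\mathrm{vol}(S)+\big(\tau(|T|)-\tau(|B|)\big)\mathrm{vol}(T).$$
Both coefficients are nonnegative. One side has at most $|B|/2$ vertices, and its coefficient is at least $\theta/\log_2n$. ∎

*Proof of Theorem 1.6.* Write $\rho=\rho(k+1)$. If $\rho>2\rho(k)$, use Lemma 3.2. Otherwise put $\alpha=\rho/(6\log_2n)$ and $\beta=2\rho(k)$. Lemma 3.3 with $\theta=\rho(k)$ gives $k$ disjoint $(\alpha,\beta)$-backbones. Among all such families, choose one with as many members of conductance less than $\rho$ as possible.

Suppose that a set $Y$ disjoint from the family has $\phi(Y)<\rho/2$. Lemma 3.3 with $\theta=\max\{\phi(Y),\rho/3\}$ finds an $(\alpha,\beta)$-backbone in $Y$ of conductance less than $\rho$. We now have $k+1$ disjoint sets, so some old member has conductance at least $\rho$. Replacing it by the new backbone contradicts our choice.

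Thus Lemma 3.1 applies with $\gamma=\rho/2$, and it gives the stated bounds. ∎

## 4 Proof of the Spectral Theorem

Put $b=\lambda_{k+1}\le2$ and $\eta=c_0k^6\lambda_k/b$. By choosing $C$ large, we may assume that $\eta$ is below any fixed universal constant. Theorem 1.8 gives disjointly supported functions $f_1,\dots,f_k$ with $\mathcal R(f_i)\le\eta b$. Taking absolute values, we may assume that they are nonnegative.

Proposition 1.9, applied together with the other $k-1$ functions, has the following consequence.

$(*)$ *Of any two disjointly supported functions inside $\mathrm{supp}(f_i)$, one satisfies $\mathcal E(g)\ge\frac b2\|g\|^2$.*

We first find an expander in each support, starting from the step approximation of [KLLOT13].

**Claim 4.1.** *We can rescale each $f=f_i$ so that the following hold, where $\mu=\|f\|^2$. The set $N=\{1/16<f<3/4\}$ has volume $O(\eta\mu)$. There is a set $B_i\subseteq\{f>1/4\}$ with*
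$$\mathrm{vol}(B_i)\ge\mu/2,\qquad\psi(B_i)\ge b/10,\qquad\|f1_{V-B_i}\|^2=O(\eta\mu).$$

*Proof.* By continuity, there is a $t>0$ for which $(f-t)_+$ and $(\min\{f,t-f\})_+$ have the same norm. Rescale so that $t=1$. Both functions have energy at most $\mathcal E(f)$, and their sum is the distance from $f$ to $\{0,1\}$. By $(*)$,
$$\|f-1_{\{f>1/2\}}\|^2\le4\mathcal E(f)/b\le4\eta\mu.\tag{9}$$
This bounds $\mathrm{vol}(N)$. It also shows that $W=\{f>1/4\}$ has volume $(1\pm O(\sqrt\eta))\mu$.

Let $R\subseteq W$ be inclusion-maximal, possibly empty, subject to
$$\mathrm{vol}(R)\le\tfrac34\mathrm{vol}(W),\qquad w(R,W-R)\le\tfrac b{10}\mathrm{vol}(R).$$
The function $g=\min\{1,(2f-1/2)_+\}$ vanishes outside $W$ and equals $1$ on $W-N$. So for $T\in\{R,W-R\}$,
$$\mathcal E(g1_T)\le4\eta b\mu+\tfrac b{10}\mathrm{vol}(R),\qquad\|g1_T\|^2\ge\mathrm{vol}(T)-O(\eta\mu).$$
For $T=W-R$, the Rayleigh quotient is at most $(3/10+O(\eta))b<b/2$. Hence $g1_R$ satisfies the inequality in $(*)$, which forces $\mathrm{vol}(R)=O(\eta\mu)$.

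Set $B_i=W-R$. If $\psi(B_i)<b/10$, we could add the smaller side of a sparse cut of $B_i$ to $R$, contradicting maximality. The remaining bounds follow from (9). ∎

Let $B=\bigcup_iB_i$. Next we construct a flow that carries the rest of the graph to $B$.

**Claim 4.2.** *There are numbers $z_{xy}=-z_{yx}\in(-1,1)$ such that, for every vertex $x$,*
$$\sum_yw(x,y)\,(2z_{xy}-z_{xy}^2)\ge b\Big(\frac1{16}-1_B(x)\Big)w(x).\tag{10}$$

*Proof.* We first show that every $g$ with $\|g\|=1$ satisfies $\mathcal E(g)+b\|g1_B\|^2\ge b/16$. Suppose not. For $F$ in the span of the $f_i$, Claim 4.1 gives $\|F1_{V-B}\|=O(\sqrt\eta)\|F\|$. Since $\|g1_B\|<1/4$, we get $|\langle g,F\rangle|\le\|F\|/2$. For all real $t$, it follows that
$$\|tg+F\|^2\ge\tfrac12(t^2+\|F\|^2),\qquad\mathcal E(tg+F)\le\tfrac b8t^2+4\eta b\|F\|^2.$$
These functions form a space of dimension $k+1$ with Rayleigh quotients at most $b/4$, a contradiction.

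Apply Perron–Frobenius to this quadratic form on each connected component. We obtain a function $u>0$ with
$$\sum_yw(x,y)\Big(1-\frac{u(y)}{u(x)}\Big)\ge b\Big(\frac1{16}-1_B(x)\Big)w(x).$$
Let $z_{xy}=\frac{u(x)-u(y)}{u(x)+u(y)}$. Then $1-\frac{u(y)}{u(x)}=\frac{2z_{xy}}{1+z_{xy}}\le2z_{xy}-z_{xy}^2$. ∎

Write $\partial_zS=\sum_{x\in S,\,y\notin S}w(x,y)|z_{xy}|$. The quadratic term in (10) shows that little flow crosses a typical level set of $f_i$. The argument is a discrete form of the logarithmic Caccioppoli inequality (see [Mos61]).

**Claim 4.3.** *There are a number $\beta=\Theta(\eta\sqrt b)$ and sets $A_i$ with $B_i\subseteq A_i\subseteq\mathrm{supp}(f_i)$ such that*
$$\phi(A_i)\le\beta,\qquad\partial_zA_i=O(\sqrt\eta\,b)\,\mathrm{vol}(A_i).$$

*Proof.* Let $f=f_i$, with $\mu$ and $N$ as before. Put
$$I=\sum_{xy\in E}w(x,y)|z_{xy}|\,|f(x)^2-f(y)^2|,\qquad Z=\sum_{xy\in E}w(x,y)z_{xy}^2\,(f(x)^2+f(y)^2).$$
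Multiplying (10) by $f(x)^2$ and summing gives $Z\le b\mu+2I$. Cauchy–Schwarz gives $I^2\le2Z\mathcal E(f)\le2\eta b\mu(b\mu+2I)$. Therefore $I=O(\sqrt\eta\,b\mu)$.

Let $A=\{f>t\}$, with $t$ uniform in $[1/8,1/4]$. An edge $xy$ is cut with probability at most $32|f(x)^2-f(y)^2|$, so $\mathbb E\,\partial_zA\le32I$.

The same probability is also at most $8|f(x)-f(y)|$. An edge that can be cut either touches $N$ or has $|f(x)-f(y)|\ge1/2$. By Cauchy–Schwarz,
$$\mathbb E\,\partial A\le8\sqrt{\mathrm{vol}(N)\,\mathcal E(f)}+4\mathcal E(f)=O(\eta\sqrt b\,\mu).$$
By Markov's inequality, some $t$ meets both bounds up to a factor of 3. Finally, $A\supseteq B_i$, so $\mathrm{vol}(A)\ge\mu/2$. ∎

*Proof of Theorem 1.7.* Let $\kappa=\min\{1,\,b/(1000\beta)\}$. Form a graph $G'$ by keeping the weights inside each $B_i$, multiplying every other weight $w(x,y)$ by $\max\{|z_{xy}|,\kappa\}$, and adding loops to restore the degrees. Primes refer to $G'$. On every original edge, $\kappa w\le w'\le w$.

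Among any $k+1$ disjoint sets, some set $S$ contains at most half of the volume of each $B_i$. Claim 4.1, and (10) summed over $S$, give
$$\partial'S\ge\frac b{10}\mathrm{vol}(S\cap B),\qquad2\,\partial'S\ge\frac b{16}\mathrm{vol}(S)-b\,\mathrm{vol}(S\cap B).$$
Adding ten times the first inequality to the second shows that $\rho'(k+1)\ge b/192$.

No edge inside a $B_j$ leaves $A_i$. So $\phi'(A_i)\le O(\sqrt\eta\,b)+\kappa\beta\le b/500$. We also have $\phi'(A_i)\le\beta$, and hence
$$\rho'(k)\le\min\{b/500,\ \beta\}\le2\kappa\beta.$$
Lemma 3.2, applied to $G'$, now gives a $k$-partitioning with
$$\psi(P_i)\ge\psi'(P_i)\ge\frac b{4800k},\qquad\phi(P_i)\le\frac{\phi'(P_i)}\kappa\le2k\beta=O\Big(\frac{k^7\lambda_k}{\sqrt b}\Big).$$

It remains to bound the loss. If $\rho(k+1)>2\rho(k)$, Lemma 3.2 gives $M_k(G)\le24k$. Otherwise $\rho(k)\ge b/4$ and $\rho(k+1)\le2\beta$. The partitioning above then has loss $O(k\beta/b)=O(k^7\lambda_k/b^{3/2})$. ∎

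## 5 Concluding Remarks

For fixed $k$, we have determined the worst-case quality of a partitioning into expanders in terms of the conductance gap, the number of vertices, and two well-separated consecutive eigenvalues. We have not optimized the powers of $k$ in Theorem 1.7.

Two questions remain. The factors $\epsilon$ and $1/k$ in Theorem 1.2 are now each known to be necessary, but our examples do not show that their product is. Can the product be replaced by $\min\{\epsilon,1/k\}$? Also, our graphs rely on cubes of large dimension. It would be interesting to know whether the factor $\log n$ in Theorem 1.6 can be removed for planar graphs.
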